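# Error bounds and oscillating perturbations: two strong convergence theorems for the split feasibility problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two viscosity algorithms of Zhang, Guan and Yang for the consistent split feasibility problem with multiple output sets, keeping their standing assumptions. The perturbations need be neither summable nor small relative to the viscosity parameters $\alpha_n$. They are measured by the $p$-variation of their partial sums over successive blocks on which the $\alpha_n$ add up to about one. Suppose that the problem has a Hölder error bound of exponent $\gamma\in[0,1)$ whose constant grows at most quadratically. Then both algorithms converge strongly if the $(1+\gamma)$-variation tends to zero. Every problem satisfies the bound with $\gamma=0$, and this case contains the original theorems. If the solution set has a relative interior point, $\gamma=1$ is also allowed. If it has an interior point, only the oscillation of the partial sums has to tend to zero. For the algorithm with prescribed step sizes, the exponent $1+\gamma$ cannot be increased even in $\mathbb R^4$, and the case $\gamma=1$, $p=2$ can fail in infinite dimension.

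2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 90C25.

*Key words and phrases.* Split feasibility problem with multiple output sets, strong convergence, perturbation resilience, error bound, $p$-variation.

## 1. Introduction

Let $H,H_1,\dots,H_r$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $C_i\subset H$ and $Q_j\subset H_j$ be closed convex sets. The split feasibility problem with multiple output sets asks for a point of

$$S=\bigcap_{i=1}^tC_i\cap\bigcap_{j=1}^rA_j^{-1}(Q_j).\tag{1.1}$$

The case $t=r=1$ is due to Censor and Elfving [8] and is usually solved by Byrne's CQ algorithm [7]. Several sets were admitted in [9] and several operators in [18]. The form (1.1) is taken from Zhang, Guan and Yang [24].

Suppose that $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ for convex functions $c_i,q_j$. Following Yang [22], at a point $y_n$ one replaces these sets by

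$$\begin{aligned}C_i^n&=\{x:c_i(y_n)+\langle\xi_i^n,x-y_n\rangle\le0\},&&\xi_i^n\in\partial c_i(y_n),\\ Q_j^n&=\{y:q_j(A_jy_n)+\langle\zeta_j^n,y-A_jy_n\rangle\le0\},&&\zeta_j^n\in\partial q_j(A_jy_n).\end{aligned}\tag{1.2}$$

For fixed positive weights $l_i,\lambda_j$, put

$$f_n(x)=\frac12\sum_{i=1}^tl_i\,d(x,C_i^n)^2+\frac12\sum_{j=1}^r\lambda_j\,d(A_jx,Q_j^n)^2 .$$

In [24] this relaxation is combined with Moudafi's viscosity method [17]:

$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\bigl(y_n-\tau_n\nabla f_n(y_n)\bigr).\tag{1.3}$$

Here $g$ is a contraction and $e_n$ is a perturbation. The step size $\tau_n$ is either prescribed or self-adaptive in the manner of [15]. We form the half-spaces at $y_n$, as the proofs in [24] do. Theorems 3.1 and 3.2 of [24] give strong convergence to the point $z=P_Sg(z)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, and

$$\sum_n\|e_n\|<\infty\quad\text{and}\quad\|e_n\|/\alpha_n\to0.\tag{1.4}$$

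For related anchored iterations, either half of (1.4) is known to suffice [21, 5]. See [13, 11] for later work on inexact Halpern iterations, and [2] for recent results on bounded perturbation resilience. Censor and Reem [10] allow nonsummable perturbations of subgradient projections that are small relative to the current constraint violation. All these conditions restrict the norms $\|e_n\|$.

Put $n_1=1$, let $n_{k+1}$ be the least $m$ with $\sum_{n_k\le n<m}\alpha_n\ge1$, and define the blocks

$$I_k=\{n_k,\dots,n_{k+1}-1\}.\tag{1.5}$$

Either half of (1.4) implies $\sum_{n\in I_k}\|e_n\|\to0$. A condition imposed in advance on the norms alone cannot go further, as one sees by taking all $e_n$ in one direction in Corollary 4.2. Further progress must use cancellation among the perturbations.

Cancellation is classical in stochastic approximation, where the Kushner–Clark condition [14, 20] asks that the partial sums have vanishing oscillation on such blocks. In (1.3), however, the step $\tau_n\nabla f_n(y_n)$ is not scaled by $\alpha_n$. It can turn small oscillations into a drift along $S$, and we shall see that the Kushner–Clark condition does not suffice.

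We show that the admissible amount of oscillation is governed by error bounds. Such bounds are commonly used to obtain rates of convergence [6, 1]. To our knowledge, their relation to the variation of the perturbations is new. Let $V_p(e;I_k)$ be the $p$-variation of the partial sums on $I_k$, and call $p\ge1$ *admissible* for a class of problems if $V_p(e;I_k)\to0$ implies $x_n\to z$ throughout the class. Under the standing assumptions of Section 3, and with the error bound understood in the sense of (3.2), we prove the following.

| Class of problems | Admissible exponents |
|---|---|
| Error bound of exponent $\gamma\in[0,1)$, any Hilbert space | $p\le1+\gamma$ |
| Error bound of exponent $1$, any Hilbert space | $p<2$ |
| Error bound of exponent $1$, finite dimension | $p\le2$ |
| $\operatorname{int}S\ne\emptyset$ | every $p$; vanishing oscillation suffices |

These exponents are admissible for both step size rules. For prescribed step sizes, no others are admissible. The case $\gamma=0$, $p=1$ covers every problem and contains both theorems of [24].

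In the proofs we hold back the perturbations until their sum exceeds a multiple of the current residual. While they are held back, the CQ step absorbs them. When they are released, the error bound shows that the iterate is close to $S$. We also borrow four known ideas: auxiliary iterates from which errors are subtracted (see, e.g., [16]), the shadow of a Fejér monotone sequence [3, Section 5.1], Young's inequality for sequences of finite variation [23], and the use of an interior point as in Tanaka's treatment of reflection in convex sets [19].

Section 2 contains definitions and Young's inequality. The two convergence theorems are proved in Section 3 and specialized in Section 4. Section 5 gives the examples that establish sharpness.

## 2. Preliminaries

For a nonempty closed convex set $D$, the metric projection $P_D$ satisfies $\langle x-P_Dx,v-P_Dx\rangle\le0$ for $v\in D$. Hence

$$\langle x-P_Dx,x-v\rangle\ge d(x,D)^2,\qquad \|P_Dx-v\|^2\le\|x-v\|^2-d(x,D)^2.\tag{2.1}$$

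An *interval* of indices is a set of consecutive integers.

**Definition 2.1.** Let $e=\{e_n\}\subset H$, let $I$ be a finite interval, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Put

$$V_\Phi(e;I)=\max_{\mathcal J}\sum_{J\in\mathcal J}\Phi\Bigl(\Bigl\|\sum_{n\in J}e_n\Bigr\|\Bigr),\qquad \operatorname{osc}(e;I)=\max_{J}\Bigl\|\sum_{n\in J}e_n\Bigr\|,$$

where $\mathcal J$ ranges over the partitions of $I$ into intervals and $J$ over the subintervals of $I$. We write $V_p$ when $\Phi(s)=s^p$, $p\ge1$.

The quantity $V_\Phi$ is superadditive over disjoint intervals. Moreover, $V_p^{1/p}$ is a seminorm in $e$, is nonincreasing in $p$, and dominates $\operatorname{osc}$. Also $V_1(e;I)=\sum_{n\in I}\|e_n\|$.

**Definition 2.2.** A *gauge* is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.

A gauge satisfies $\psi(s/\beta)\le\psi(s)/\beta$ for $0<\beta\le1$. The main examples are $\psi(s)=s^\gamma$ with $0\le\gamma\le1$, where $\gamma=0$ means $\psi\equiv1$.

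**Definition 2.3.** The relative interior $\operatorname{ri}S$ is the interior of $S$ in its closed affine hull.

If $\operatorname{ri}S$ is nonempty, it is dense in $S$ by convexity. In finite dimension it is nonempty whenever $S$ is.

**Lemma 2.4** (Young [23])**.** *Let $1\le p<2$, $I=\{1,\dots,m\}$ and $a_i,b_i\in H$. Then*

$$\Bigl|\sum_{1\le i\le j\le m}\langle a_i,b_j\rangle\Bigr|\le K_p\,V_2(a;I)^{1/2}V_p(b;I)^{1/p},\qquad K_p=1+\sum_{n\ge1}n^{-1/2-1/p}.$$

*Proof.* We recall the argument, which applies unchanged to vectors. Put $B=V_2(a;I)^{1/2}V_p(b;I)^{1/p}$. If $m\ge2$, the inequality of arithmetic and geometric means gives $i<m$ with $\|a_{i+1}\|\|b_i\|\le(m-1)^{-1/2-1/p}B$. In both sequences, replace the terms $i$ and $i+1$ by their sum. This changes the double sum by $\langle a_{i+1},b_i\rangle$ and does not increase $B$. Repeat until $m=1$, when the absolute value of the sum is at most $B$. □

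## 3. Main results

The following assumptions of [24] are in force throughout.

- (A1) $S\ne\emptyset$.
- (A2) The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are convex and weakly lower semicontinuous.
- (A3) Their subdifferentials are nonempty and are bounded on bounded sets.
- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The map $g:H\to H$ is a contraction with coefficient $c<1$. We put $\mu=1-c$ and denote by $z$ the fixed point of $P_Sg$. Equivalently, $z$ is the unique point of $S$ with

$$\langle z-g(z),x-z\rangle\ge0\qquad(x\in S).\tag{3.1}$$

Let $L=\sum_il_i+\sum_j\lambda_j\|A_j\|^2$. In both algorithms $x_1\in H$ is arbitrary.

**Algorithm 1.** Apply (1.3) with $0<\inf\tau_n\le\sup\tau_n<2/L$.

**Algorithm 2.** Apply (1.3) with

$$\tau_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\varepsilon_n},$$

where $\inf\rho_n(4-\rho_n)>0$ and $\{\varepsilon_n\}$ is positive and bounded.

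Write $\|\partial c_i(x)\|$ for the supremum of the norms of the subgradients at $x$, and similarly for $q_j$. With the convention $0/0=0$, define the residual

$$R(x)=\max_{i,j}\Bigl\{\frac{c_i(x)^+}{\|\partial c_i(x)\|},\ \frac{q_j(A_jx)^+}{\|\partial q_j(A_jx)\|}\Bigr\}.$$

If the $c_i$ and $q_j$ are distance functions, $R(x)$ is the largest of the distances $d(x,C_i)$ and $d(A_jx,Q_j)$. We say that the problem has an *error bound with gauge $\psi$* if, for some $K$,

$$d(x,S)\le K(1+\|x\|^2)\,\psi(R(x))\qquad(x\in H).\tag{3.2}$$

For $\psi(s)=s^\gamma$ we speak of an error bound of *exponent* $\gamma$. Every problem satisfies (3.2) with $\psi\equiv1$. Given $\psi$, we always put

$$\Phi(s)=s\,\psi(s).$$

We treat the two algorithms together. Set

$$d_n=(1-\alpha_n)\tau_n\nabla f_n(y_n),\qquad u_n=g(y_n)-y_n,$$

so that $x_{n+1}=y_n-d_n+\alpha_nu_n$. For $v\in S$, put

$$G_v(x)=2\langle g(v)-v,x-v\rangle-\mu\|x-v\|^2,\qquad\chi(v)=\sup_{x\in S}G_v(x)\ge0.$$

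Completing the square gives

$$\chi(v)=\mu^{-1}\|g(v)-v\|^2-\mu\,d\bigl(v+\mu^{-1}(g(v)-v),S\bigr)^2.$$

Thus $\chi$ is continuous. By (3.1), $\chi(z)=0$.

**Lemma 3.1.** *For either algorithm and arbitrary perturbations, there are $\beta\in(0,1]$ and numbers $E_n\ge0$ such that, for all $n$ and all $v\in S$,*

$$\|d_n\|^2+2E_n\le2\langle d_n,y_n-v\rangle,\tag{3.3}$$

$$2\beta\|d_n\|R(y_n)\le E_n,\qquad\beta\|d_n\|^2\le E_n,\tag{3.4}$$

$$\limsup_{n\to\infty}\Bigl(G_v(y_n)-\frac{E_n}{2\alpha_n}\Bigr)\le\chi(v).\tag{3.5}$$

*Proof.* Put $F_n=f_n(y_n)$, let $l_0$ be the smallest of the weights, and write

$$\nabla_n=\nabla f_n(y_n)=\sum_il_i(I-P_{C_i^n})y_n+\sum_j\lambda_jA_j^*(I-P_{Q_j^n})A_jy_n.$$

Then

$$\langle\nabla_n,y_n-v\rangle\ge2F_n,\qquad\|\nabla_n\|^2\le2LF_n,\qquad l_0R(y_n)^2\le2F_n.\tag{3.6}$$

The first inequality follows from (2.1), since $C_i\subset C_i^n$ and $Q_j\subset Q_j^n$. The second is the Cauchy–Schwarz inequality. The third follows from $d(y_n,C_i^n)=c_i(y_n)^+/\|\xi_i^n\|$ and its analogue for $Q_j^n$.

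For both step size rules, the second inequality in (3.6) and the conditions on the parameters give $\delta\in(0,4)$ with

$$\tau_n\|\nabla_n\|^2\le(4-\delta)F_n,\qquad\tau_n\ge\delta\min\{1,F_n\}.$$

Put $\sigma_n=(1-\alpha_n)\tau_n$ and $E_n=\delta\sigma_nF_n/2$. We have

$$2\langle d_n,y_n-v\rangle\ge4\sigma_nF_n,\qquad\|d_n\|^2\le(4-\delta)\sigma_nF_n,\qquad\|d_n\|R(y_n)\le2\sqrt{L/l_0}\,\sigma_nF_n.$$

This proves (3.3), and (3.4) for small $\beta$.

Suppose that the expression in (3.5) tends to a limit greater than $\chi(v)$ along a subsequence. Along it, eventually $G_v(y_n)\ge E_n/(2\alpha_n)\ge0$. Hence $y_n$ is bounded and $E_n\to0$. It follows that $F_n\to0$ and $R(y_n)\to0$. By (A3), $c_i(y_n)^+\to0$ and $q_j(A_jy_n)^+\to0$. By (A2), a weak cluster point of the subsequence lies in $S$. Since $G_v$ is weakly upper semicontinuous, the limit is at most $\chi(v)$, a contradiction. □

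We now describe how the perturbations are held back. This construction is used only in the analysis. Fix a closed subspace $N\subset H$. In each block $I_k$, start afresh with $b_{n_k-1}=w_{n_k-1}=0$. For $n\in I_k$, put $w_n=w_{n-1}+P_{N^\perp}e_n$ and

$$(b_n,\Delta_n)=\begin{cases}(b_{n-1}+P_Ne_n,\ 0)&\text{if }\|b_{n-1}+P_Ne_n\|\le\beta R(y_n),\\ (0,\ b_{n-1}+P_Ne_n)&\text{otherwise.}\end{cases}$$

The nonzero $\Delta_n$ are the sums of $P_Ne$ over consecutive disjoint subintervals of $I_k$. The norms of $b_n$, $w_n$ and $\Delta_n$ are at most $\operatorname{osc}(e;I_k)$.

Define $\hat y_n=y_n-b_n-w_n$ for $n\in I_k$, and $\hat x_n=x_n-b_{n-1}-w_{n-1}$ for $n_k\le n\le n_{k+1}$. Then

$$\hat x_{n_k}=x_{n_k},\qquad\hat y_n=\hat x_n+\Delta_n,\qquad\hat x_{n+1}=\hat y_n-d_n+\alpha_nu_n.\tag{3.7}$$

For every $v\in H$,

$$\|\hat y_n-v\|^2\le\|\hat x_n-v\|^2+2\langle\Delta_n,\hat y_n-v\rangle.\tag{3.8}$$

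If $v+w_n\in S$, then (3.3), (3.4) and $\|b_n\|\le\beta R(y_n)$ give

$$\begin{aligned}\|\hat y_n-d_n-v\|^2&=\|\hat y_n-v\|^2-2\langle d_n,y_n-(v+w_n)\rangle+\|d_n\|^2+2\langle d_n,b_n\rangle\\&\le\|\hat y_n-v\|^2-E_n.\end{aligned}\tag{3.9}$$

Put $M_k=1+\max_{n\in I_k}\|y_n\|$. In the rest of this section, $C$ denotes constants independent of $k$ and $n$. The symbol $o(1)$ denotes quantities tending to zero as $k\to\infty$, uniformly on the block.

If $\Delta_n\ne0$, then $R(y_n)<\|\Delta_n\|/\beta$. Therefore (3.2) implies

$$\Omega_k:=\sum_{n\in I_k}\|\Delta_n\|\,d(y_n,S)\le CM_k^2\,V_\Phi(P_Ne;I_k).\tag{3.10}$$

**Lemma 3.2.** *Let $\operatorname{osc}(e;I_k)\to0$ and $v\in S$. Suppose that $v+w_n\in S$ for all $n\in I_k$ when $k$ is large, and that*

$$\max_{J}\Bigl|\sum_{n\in J}\langle\Delta_n,\hat y_n-v\rangle\Bigr|=o(1)M_k^2,\tag{3.11}$$

*where $J$ ranges over the subintervals of $I_k$. Then*

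$$\limsup_{n\to\infty}\|x_n-v\|^2\le\frac{4\chi(v)}{1-\mathrm e^{-\mu}}.$$

*Proof.* Let $k$ be large and put $s_n=\|\hat x_n-v\|^2$. On $I_k$ we have $\|u_n\|\le CM_k$, and both $\hat x_n$ and $\hat y_n$ lie within $o(1)$ of $y_n$. By (3.4),

$$2\alpha_n\|u_n\|\|d_n\|\le\tfrac12E_n+2\beta^{-1}\alpha_n^2\|u_n\|^2.$$

Expanding the last identity in (3.7) and using (3.8) and (3.9), we obtain

$$s_{n+1}\le s_n+2\langle\Delta_n,\hat y_n-v\rangle-\tfrac12E_n+2\alpha_n\langle u_n,y_n-v\rangle+\alpha_n\,o(1)M_k^2.$$

Since $g$ is a contraction,

$$2\langle u_n,y_n-v\rangle\le G_v(y_n)-\mu\|y_n-v\|^2\le G_v(y_n)-\mu s_n+o(1)M_k^2.$$

Together with (3.5), this yields

$$s_{n+1}\le(1-\mu\alpha_n)s_n+\alpha_n\bigl(\chi(v)+o(1)M_k^2\bigr)+2\langle\Delta_n,\hat y_n-v\rangle.$$

Iterate this inequality from $n_k$ to $m\le n_{k+1}$. The last terms receive the weights $\prod_{n<j<m}(1-\mu\alpha_j)$, which lie in $(0,1]$ and increase with $n$. By summation by parts and (3.11), they contribute $o(1)M_k^2$. Put $a_k=\|x_{n_k}-v\|^2$. Since $1\le\sum_{n\in I_k}\alpha_n<2$,

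$$s_m\le a_k\prod_{n_k\le n<m}(1-\mu\alpha_n)+2\chi(v)+o(1)M_k^2.\tag{3.12}$$

We have $M_k^2\le C(1+\max_ms_m)$. Hence (3.12) gives $M_k^2\le C(1+a_k)$ for large $k$. As $\|x_m-\hat x_m\|=o(1)$, it follows that

$$\|x_m-v\|^2\le a_k\prod_{n_k\le n<m}(1-\mu\alpha_n)+2\chi(v)+o(1)(1+a_k).\tag{3.13}$$

For $m=n_{k+1}$ we get $a_{k+1}\le(\mathrm e^{-\mu}+o(1))a_k+2\chi(v)+o(1)$. Thus $\limsup a_k\le2\chi(v)/(1-\mathrm e^{-\mu})$. Inserting this in (3.13) proves the lemma. □

Our first theorem makes no assumption on the interior of $S$.

**Theorem 3.3.** *Assume (A1)–(A3), (C1) and the error bound (3.2). Suppose that*

(C2) $V_\Phi(e;I_k)\to0$, *and* $V_p(e;I_k)\to0$ *for some* $p\in[1,2)$.

*Then the sequence generated by Algorithm 1 or Algorithm 2 converges strongly to the solution $z$ of (3.1). For an error bound of exponent $\gamma\in[0,1)$, condition (C2) is simply $V_{1+\gamma}(e;I_k)\to0$.*

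*Proof.* Take $N=H$. Then $w_n=0$, so (3.9) holds for every $v\in S$, and $\hat y_n=y_n$ whenever $\Delta_n\ne0$. Condition (C2) gives $\operatorname{osc}(e;I_k)\to0$. Since $\chi(z)=0$, it suffices by Lemma 3.2 to prove (3.11) for $v=z$.

By (3.10), $\Omega_k=o(1)M_k^2$. Nonzero sums of $\Delta$ over disjoint intervals are sums of $e$ over disjoint intervals, so

$$W_k:=V_p(\Delta;I_k)^{1/p}\le V_p(e;I_k)^{1/p}\to0.$$

Put $\pi_n=P_S\hat y_n$ and $r_n=\|\hat y_n-\pi_n\|$, so that $\sum_{n\in I_k}\|\Delta_n\|r_n=\Omega_k$. We first bound

$$U_k:=V_2\bigl(\{\pi_n-\pi_{n-1}\};I_k\setminus\{n_k\}\bigr)^{1/2}.$$

Let $n<m$ belong to $I_k$. For $n\le j<m$, relations (3.7)–(3.9) with $v=\pi_n$ give

$$\|\hat y_{j+1}-\pi_n\|^2\le\|\hat y_j-\pi_n\|^2+C\alpha_jM_k^2+2\langle\Delta_{j+1},\hat y_{j+1}-\pi_n\rangle.$$

Sum over $j$, write $\hat y_j-\pi_n=(\hat y_j-\pi_j)+(\pi_j-\pi_n)$, and apply (2.1). The result is

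$$\begin{aligned}\|\pi_m-\pi_n\|^2\le{}&r_n^2-r_m^2+CM_k^2\sum_{j=n}^{m-1}\alpha_j+2\sum_{j=n+1}^m\|\Delta_j\|r_j\\&+2\sum_{j=n+1}^m\langle\Delta_j,\pi_j-\pi_n\rangle.\end{aligned}\tag{3.14}$$

Let $W_J$ and $U_J$ be the analogues of $W_k$ and $U_k$ on $J=\{n+1,\dots,m\}$. By Lemma 2.4,

$$\Bigl|\sum_{j=n+1}^m\langle\Delta_j,\pi_j-\pi_n\rangle\Bigr|\le K_pW_JU_J.\tag{3.15}$$

For any partition of $I_k\setminus\{n_k\}$ into intervals $J$, superadditivity and $p<2$ give

$$\sum_JW_JU_J\le\Bigl(\sum_JW_J^p\Bigr)^{1/p}\Bigl(\sum_JU_J^2\Bigr)^{1/2}\le W_kU_k.$$

Sum (3.14) over a partition attaining $U_k^2$. The terms $r_n^2-r_m^2$ telescope, and $r_{n_k}\le CM_k$. Therefore

$$U_k^2\le CM_k^2+2\Omega_k+2K_pW_kU_k,$$

and so $U_k\le CM_k$.

Finally, let $n\le m$ belong to $I_k$. Write $\hat y_j-z=(\hat y_j-\pi_j)+(\pi_j-\pi_n)+(\pi_n-z)$ and use (3.15) again:

$$\Bigl|\sum_{j=n}^m\langle\Delta_j,\hat y_j-z\rangle\Bigr|\le\Omega_k+K_pW_kU_k+CW_kM_k=o(1)M_k^2.$$

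This is (3.11). □

When $S$ has a relative interior point, the variation condition is needed only in the directions normal to $S$, and the restriction $p<2$ disappears.

**Theorem 3.4.** *Assume (A1)–(A3), (C1), the error bound (3.2) and $\operatorname{ri}S\ne\emptyset$. Let $N=(S-S)^\perp$, and suppose that*

(C3) $\operatorname{osc}(e;I_k)\to0$ *and* $V_\Phi(P_Ne;I_k)\to0$.

*Then the sequence generated by Algorithm 1 or Algorithm 2 converges strongly to the solution $z$ of (3.1).*

*Proof.* Use the construction above with this $N$, and let $v\in\operatorname{ri}S$. The vectors $w_n$ lie in the closed linear span of $S-S$ and have norm $o(1)$. Hence $v+w_n\in S$ for large $k$.

If $\Delta_n\ne0$, then $\hat y_n=y_n-w_n$. Since $\Delta_n\in N$ and $P_Sy_n-v-w_n\in N^\perp$,

$$\langle\Delta_n,\hat y_n-v\rangle=\langle\Delta_n,y_n-P_Sy_n\rangle.$$

The left side of (3.11) is thus at most $\Omega_k$, which is $o(1)M_k^2$ by (3.10). Lemma 3.2 gives

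$$\limsup_{n\to\infty}\|x_n-z\|\le\|v-z\|+2\Bigl(\frac{\chi(v)}{1-\mathrm e^{-\mu}}\Bigr)^{1/2}.$$

Let $v\to z$ within $\operatorname{ri}S$. Since $\chi$ is continuous and $\chi(z)=0$, the proof is complete. □

**Remark 3.5.** The step size condition of [24, Theorem 3.1] implies that of Algorithm 1, and Algorithm 2 is unchanged. Hence Theorem 3.3 with $\gamma=0$ contains both theorems of [24]. That case can also be obtained by standard arguments. The new content lies in gauges vanishing at zero and in Theorem 3.4.

**Remark 3.6.** The bound (3.2) is used only at the points $y_n$. Let $\nu(x)=\max_{i,j}\{c_i(x)^+,q_j(A_jx)^+\}$, and suppose only that on each bounded set $B$ one has $d(x,S)\le K_B\,\nu(x)^\gamma$. By (A3), both theorems then remain valid with $\psi(s)=s^\gamma$, provided $\{x_n\}$ is bounded.

If, in addition, $S$ is bounded and the $c_i,q_j$ are Lipschitz, then (3.2) itself holds. Indeed, $\nu\le CR$, and for $\gamma>0$ convexity keeps $\nu$ away from zero where $d(x,S)\ge1$.

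## 4. Corollaries

In this section $\{x_n\}$ is generated by either algorithm under (C1). In Sections 4.1 and 4.2 we assume (A1)–(A3).

### 4.1. Hölder error bounds and interior points

**Corollary 4.1.** *Suppose that (3.2) holds with exponent $\gamma\in[0,1]$, and that $V_p(e;I_k)\to0$ for some $p\in[1,1+\gamma]$. If $p=2$, suppose also that $\operatorname{ri}S\ne\emptyset$. Then $x_n\to z$.*

*Proof.* We have $V_{1+\gamma}(e;I_k)\to0$. Apply Theorem 3.3 if $p<2$, and Theorem 3.4 if $p=2$. □

**Corollary 4.2.** *Suppose that $\operatorname{int}S\ne\emptyset$, as is the case when some point satisfies all the constraints strictly. If $\operatorname{osc}(e;I_k)\to0$, then $x_n\to z$ and $y_n\to z$. In particular, it is enough that the series $\sum e_n$ converge. Conversely, if $z\in\operatorname{int}S$ and $y_n\to z$, then $\operatorname{osc}(e;I_k)\to0$.*

*Proof.* Apply Theorem 3.4 with $N=\{0\}$ and $\psi\equiv1$, and note that $e_n\to0$. For the converse, $g(z)=z$, so $u_n\to0$. Also $d_n=0$ for large $n$. The identity

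$$\sum_{j=n+1}^me_j=y_m-y_n-\sum_{j=n}^{m-1}\alpha_ju_j$$

then holds for large $n$ and gives the assertion. □

### 4.2. Finite-dimensional problems

**Corollary 4.3.** *Let $H$ be finite-dimensional.*

1. *For every problem there is a gauge with $\psi(s)\to0$ as $s\to0$ such that $V_\Phi(e;I_k)\to0$ implies $x_n\to z$.*
2. *If the $H_j$ are finite-dimensional and the $c_i,q_j$ are semialgebraic, there is $p>1$, depending on the problem, such that $V_p(e;I_k)\to0$ implies $x_n\to z$.*
3. *If the $c_i,q_j$ are affine, then $V_2(e;I_k)\to0$ implies $x_n\to z$.*

*Proof.* By Theorem 3.4, it suffices to verify (3.2) in each case.

(1) The function

$$\psi_0(s)=\sup\Bigl\{\frac{d(x,S)}{1+\|x\|^2}:R(x)\le s\Bigr\}$$

is bounded and nondecreasing. The quotient tends to zero as $\|x\|\to\infty$. By compactness, (A2) and (A3), it also tends to zero along every bounded sequence on which $R\to0$. Hence $\psi_0(s)\to0$ as $s\to0$. The least concave majorant $\psi_1$ of $\psi_0$ has the same properties, and we take $\psi(s)=\psi_1(s)+s$.

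(2) Let $\nu$ be as in Remark 3.6. The functions $d(\cdot,S)$ and $\nu$ are continuous and semialgebraic, and have the same zeros. The Łojasiewicz inequality and the polynomial growth of such functions [4, Section 2.6] give positive integers $a,b$ with

$$d(x,S)^a\le C(1+\|x\|)^b\nu(x).$$

The subgradients of a convex function of polynomial growth also grow polynomially. After increasing $b$, we may therefore replace $\nu$ by $R$. Multiplying by $d(x,S)^b\le C(1+\|x\|)^b$ gives (3.2) with exponent $1/(a+b)$.

(3) Hoffman's bound [12] gives $d(x,S)\le CR(x)$ on $H$. □

### 4.3. The split common fixed point problem with multiple output sets

Let $C_i=\operatorname{Fix}B_i$ and $Q_j=\operatorname{Fix}T_j$ for nonexpansive maps $B_i:H\to H$ and $T_j:H_j\to H_j$. In place of (1.2), use

$$C_i^n=\{x:\|x-B_iy_n\|\le\|x-y_n\|\},\qquad Q_j^n=\{y:\|y-T_jA_jy_n\|\le\|y-A_jy_n\|\}.$$

Then $P_{C_i^n}y_n=(y_n+B_iy_n)/2$, and similarly for $Q_j^n$. Put

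$$R(x)=\tfrac12\max_{i,j}\{\|x-B_ix\|,\ \|A_jx-T_jA_jx\|\}.$$

**Corollary 4.4.** *With these definitions, Theorems 3.3 and 3.4 hold without (A2) and (A3).*

*Proof.* The sets $C_i^n$ and $Q_j^n$ contain $C_i$ and $Q_j$, so (3.6) holds. Apart from (3.6), assumptions (A2) and (A3) served only to show that the weak cluster points of a bounded sequence with $R\to0$ lie in $S$. This now follows from the demiclosedness of $I-B_i$ and $I-T_j$ at zero [3, Chapter 4]. □

## 5. Examples

We first exhibit perturbations that our results cover and that conditions on the norms exclude.

**Example 5.1.** Let $\alpha_n=1/(n+1)$ and $e_n=n^{-a}\cos(n^b)\,\bar e$, where $\|\bar e\|=1$ and $0<a,b<1$. Then $\sum_{n\in I_k}\|e_n\|$ has order $n_k^{1-a}$ and tends to infinity.

By the first derivative test for exponential sums and summation by parts, a sum of $m$ consecutive terms in $I_k$ is $O(n_k^{-a}\min\{m,n_k^{1-b}\})$. Hence

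$$V_p(e;I_k)=O\bigl(n_k^{\,p(1-a)-b(p-1)}\bigr),\qquad\operatorname{osc}(e;I_k)=O\bigl(n_k^{1-a-b}\bigr).$$

Under an error bound of exponent $\gamma$, both algorithms converge if $a>1-b\gamma/(1+\gamma)$. If $\operatorname{int}S\ne\emptyset$, they converge if $a>1-b$.

We now show that Corollary 4.1 is sharp. The statement concerns Algorithm 1 and classes of problems. An individual problem may tolerate more.

**Theorem 5.2.** *Let $\{\alpha_n\}$ be any sequence satisfying (C1). Suppose that either*

1. *$\gamma\in[0,1]$, $p>1+\gamma$ and $H=\mathbb R^4$, or*
2. *$\gamma=1$, $p=2$ and $H=\ell^2$.*

*Then there are a problem in $H$ satisfying (A1)–(A3) and (3.2) with exponent $\gamma$, a constant map $g$, and perturbations with $V_p(e;I_k)\to0$, for which Algorithm 1 does not converge strongly.*

*Proof.* In both cases we take $r=1$, $A_1=I$, $q_1\equiv-1$, equal weights $1/(t+1)$, $\tau_n\equiv1$ and $g\equiv z\in S$. Then $L=1$, and the step size also satisfies the condition in [24]. The iteration reads $x_{n+1}=\alpha_nz+(1-\alpha_n)Ty_n$, where

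$$Ty=y-\frac1{t+1}\sum_{i:\,c_i(y)>0}\frac{c_i(y)}{\|\xi_i\|^2}\,\xi_i,\qquad\xi_i\in\partial c_i(y).\tag{5.1}$$

*Step 1: reduction to finite sequences.* Call $Y_0,\dots,Y_M$ an *excursion* if the subgradients in (5.1) are unique at these points and $\|Y_M-z\|\ge1/2$. Its *defects* are $D_j=Y_j-TY_{j-1}$, and its *cost* is

$$\|Y_0-z\|+V_p(D;\{1,\dots,M\})^{1/p}.$$

It suffices to find a problem with excursions of arbitrarily small cost.

Indeed, for $k=1,2,\dots$, take an excursion of cost at most $2^{-k}$. Run the algorithm without perturbations until an index $n$ at which

$$\|x_n-z\|\le2^{-k},\qquad\sum_{j<M}\alpha_{n+j}\|z-TY_j\|\le2^{-k}.$$

Such an index exists by Theorem 3.3 and (C1). Choose the next perturbations so that $y_{n+j}=Y_j$, namely

$$e_n=Y_0-x_n,\qquad e_{n+j}=D_j-\alpha_{n+j-1}(z-TY_{j-1})\quad(1\le j\le M).$$

These perturbations have $V_p^{1/p}\le4\cdot2^{-k}$. By the triangle inequality, the $p$-variation of the resulting sequence tends to zero on intervals whose left endpoints tend to infinity. However, $\liminf\|x_n-z\|=0$ and $\limsup\|x_n-z\|\ge1/2$.

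*Step 2: the error bound in case (1).* We may assume $\gamma>0$, because an example with a small positive exponent also serves for $\gamma=0$. Put $a=1/\gamma$, write $x=(s,u,h)\in\mathbb R\times\mathbb C\times\mathbb R$, and take $t=4$,

$$c_1(x)=\max\{h,-s\},\qquad c_2(x)=|u|^a-h,\qquad z=(1,0,0).$$

These two constraints define $S=[0,\infty)\times\{0\}\times\{0\}$. The functions $c_3$ and $c_4$ will be convex, Lipschitz and zero on $S$.

We have $c_1\le R$ and $c_2\le(1+a|u|^{a-1})R$, so $|u|^a\le(2+a|u|^{a-1})R$. If $R<1/(2+a)$, it follows that $|u|<1$ and that $|u|^a$, $|h|$ and $-s$ are at most $(2+a)R$. Hence $d(x,S)\le CR^\gamma$. If $R\ge1/(2+a)$, we use $d(x,S)\le\|x\|$. Thus (3.2) holds with exponent $\gamma$.

*Step 3: one excursion.* The constraints $c_3,c_4$ will carry the iterate around a small circle and push it slowly along $S$. Below, implied constants depend only on $a$ and $p$.

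For $\epsilon\in(0,1)$, put

$$\vartheta=\frac{2\pi}{\lceil1000\,\epsilon^{1-a}\rceil},\qquad w=\epsilon\vartheta\asymp\epsilon^a,\qquad\kappa=\frac1{5\vartheta(1+w^2)}.$$

For $s\in[1,3]$, consider $F_s(\sigma)=\mathrm e^{-\kappa\sigma}(\sin\sigma-\vartheta s)$ on $[-\pi,\infty)$. This function takes positive values, is negative where $\sin\sigma\le0$, and satisfies $F_s(\sigma+2\pi)=\mathrm e^{-2\pi\kappa}F_s(\sigma)$. Its maximum is therefore attained in $(0,\pi)$, at a point where

$$\sin\sigma-\vartheta s=\kappa^{-1}\cos\sigma>0.\tag{5.2}$$

This determines a unique maximizer $\sigma(s)\in(0,\pi/2)$, which increases with $s$. Also $\sin\sigma(s)\le13\vartheta$, so $\sigma(s)=O(\vartheta)$ and $\cos\sigma(s)\ge1/2$.

Set $s_0=1$, $\sigma_j=\sigma(s_j)$ and $s_{j+1}=s_j+w^2\cos\sigma_j$. Stop at the first $M$ with $s_M\ge2$. Then $s_M\le3$ and $M=O(w^{-2})$. Let $\theta_j\in[0,2\pi)$ be $j\vartheta$ modulo $2\pi$, and put

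$$Y_j=(s_j,\ \epsilon\mathrm e^{\mathrm i\theta_j},\ h_\epsilon),\qquad h_\epsilon=\frac{\epsilon^a}{2+a^2\epsilon^{2a-2}}.$$

With $\phi_j=\theta_j+\sigma_j$, define the affine functions

$$\ell_j(x)=\mathrm e^{-\kappa\phi_j}\bigl(\operatorname{Im}(\mathrm e^{\mathrm i\phi_j}\bar u)-ws\bigr),\qquad m_j(x)=\operatorname{Re}(\mathrm e^{\mathrm i\theta_j}\bar u)-\epsilon\cos\vartheta.$$

Assign $j$ to class 3 if $\theta_j<\pi$, and to class 4 otherwise. We have

$$\ell_{j'}(Y_j)=\epsilon\,\mathrm e^{-\kappa\theta_j}F_{s_j}(\phi_{j'}-\theta_j).$$

In particular $\ell_j(Y_j)>0$. If $j$ and $j'$ are in the same class, then $\phi_{j'}-\theta_j>-\pi$, so $\ell_{j'}(Y_j)<\ell_j(Y_j)$ unless $\ell_{j'}=\ell_j$. Moreover, $m_j(Y_j)=\epsilon(1-\cos\vartheta)>0$, while $m_{j'}(Y_j)\le0$ if $\theta_{j'}\ne\theta_j$.

For $i=3,4$, let $c_i^\epsilon$ be the maximum of $0$, the $\ell_j$ with $j$ in class $i$, and the $\Lambda m_j$ with $j$ in the other class. Choose $\Lambda$ so large that, near each $Y_j$, one of these two functions equals $\ell_j$ and the other equals $\Lambda m_j$. Both functions vanish on $S$ and on $\{s\ge1,\ |u|\le w\}$.

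We evaluate (5.1) at $Y_j$ for $c_1,c_2,c_3^\epsilon,c_4^\epsilon$. The contributions to $TY_j-Y_j$ are as follows.

- By the choice of $h_\epsilon$, the functions $c_1$ and $c_2$ together contribute $-\frac15(0,\ ah_\epsilon\epsilon^{a-1}\mathrm e^{\mathrm i\theta_j},\ 0)$.
- By (5.2), the piece $\ell_j$ contributes $w\cos\sigma_j\,(w,\ \mathrm i\mathrm e^{\mathrm i\phi_j},\ 0)$.
- The piece $\Lambda m_j$ contributes $-\frac15\epsilon(1-\cos\vartheta)(0,\ \mathrm e^{\mathrm i\theta_j},\ 0)$.

Consequently $D_{j+1}=(0,\ B(\sigma_j)\mathrm e^{\mathrm ij\vartheta},\ 0)$, where

$$B(\sigma)=\epsilon(\mathrm e^{\mathrm i\vartheta}-1)-\mathrm iw\,\mathrm e^{\mathrm i\sigma}\cos\sigma+\tfrac15\bigl(ah_\epsilon\epsilon^{a-1}+\epsilon(1-\cos\vartheta)\bigr).$$

The first two terms are $\mathrm iw+O(w\vartheta)$ and $-\mathrm iw+O(w\vartheta)$ at $\sigma=\sigma_j$, and $\epsilon^{2a-1}\asymp w\vartheta$. Hence $B(\sigma_j)=O(w\vartheta)$. Since $|B'|=w$ and the $\sigma_j$ increase, the total variation of $\{B(\sigma_j)\}$ is also $O(w\vartheta)$.

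The partial sums of $\mathrm e^{\mathrm ij\vartheta}$ are $O(1/\vartheta)$. By summation by parts, a sum of $m$ consecutive defects has norm $O(w\min\{1,m\vartheta\})$. The $p$th power of this norm is $O(w^pm\vartheta)$. Therefore

$$V_p(D;\{1,\dots,M\})=O(w^pM\vartheta)=O(w^{p-1}/\epsilon)=O\bigl(\epsilon^{(p-1)/\gamma-1}\bigr).$$

Since $p>1+\gamma$ and $\|Y_0-z\|\le2\epsilon$, the cost tends to zero with $\epsilon$.

*Step 4: a single problem for case (1).* Choose $\epsilon_k\to0$ with $\epsilon_{k+1}\le w(\epsilon_k)$. Then $c_i^{\epsilon_k}$ vanishes at all points of later excursions. Choose $\delta_k>0$ successively so small that, for $i=3,4$:

- the function $\delta_kc_i^{\epsilon_k}$ is 1-Lipschitz;
- $\delta_kc_i^{\epsilon_k}\le\frac12\delta_{k'}c_i^{\epsilon_{k'}}$ at the points of the $k'$th excursion, for every $k'<k$.

The function $c_i=\sup_k\delta_kc_i^{\epsilon_k}$ is convex, 1-Lipschitz and zero on $S$. It equals $\delta_kc_i^{\epsilon_k}$ near the points of the $k$th excursion. Positive factors do not affect (5.1), so all these excursions belong to one problem. This proves case (1).

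*Step 5: case (2).* Identify $H$ with $\mathbb R\times\ell^2(\mathbb C)$. Take $t=1$ and

$$S=\{(s,u):|u_m|\le2^{-m}s\text{ for all }m\ge1\},\qquad c_1=d(\cdot,S),\qquad z=(1,0).$$

Then $R=d(\cdot,S)$, so (3.2) holds with exponent 1, and $T=(I+P_S)/2$.

Fix an integer $k\ge1$. For $\theta\in[0,1/k]$, define

$$v(\theta)=(1+k\theta)\bigl(1,\ (2^{-m}\mathrm e^{\mathrm i4^m\theta})_{k<m\le2k}\bigr),\qquad\omega(\theta)=\bigl(-k,\ (2^m\mathrm e^{\mathrm i4^m\theta})_{k<m\le2k}\bigr),$$

all other coordinates being zero. The functional $\langle\omega(\theta),\cdot\rangle$ is nonpositive on $S$ and vanishes at $v(\theta)\in S$. Thus $\omega(\theta)$ is normal to $S$ at $v(\theta)$.

Let $W(\theta)=v(\theta)+\int_0^\theta\omega$. Its first coordinate is constant. For $k<m\le2k$, its $m$th complex coordinate equals $2^{-m}(1+k\theta-\mathrm i)\mathrm e^{\mathrm i4^m\theta}$ up to an additive constant. Hence, with absolute constants,

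$$\|W(\theta)-W(\theta')\|^2\le C\sum_{m\ge1}4^{-m}\min\{1,16^m|\theta-\theta'|^2\}\le C'|\theta-\theta'|.$$

For $M\ge4$, put $\eta=1/(kM)$ and $Y_j=v(j\eta)+2\eta\,\omega(j\eta)$, $0\le j\le M$. Then $TY_j=v(j\eta)+\eta\,\omega(j\eta)$, and so

$$D_{j+1}=W((j+1)\eta)-W(j\eta)+O_k(\eta^2).$$

The first coordinate of $Y_M$ is $2-2/M\ge3/2$, so this is an excursion. Its cost is at most $2^{-k}+(C'/k)^{1/2}+O_k(\eta)$. Taking first $k$ and then $M$ large makes the cost arbitrarily small. □

## References

[1] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[2] K. Barshad and Y. Censor, *Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators*, arXiv:2603.14270 (2026).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

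[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] O. A. Boikanyo and G. Moroşanu, *A proximal point algorithm converging strongly for general errors*, Optim. Lett. **4** (2010), 635–641.

[6] J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity*, arXiv:1510.06823 (2015).

[7] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[9] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Probl. **21** (2005), 2071–2084.

[10] Y. Censor and D. Reem, *Zero-convex functions, perturbation resilience, and subgradient projections for feasibility-seeking methods*, Math. Program. **152** (2015), 339–380.

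[11] N. Dumitru and L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[13] C. Kanzow and Y. Shehu, *Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces*, Comput. Optim. Appl. **67** (2017), 595–620.

[14] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[15] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl. **28** (2012), 085004.

[16] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan, *Perturbed iterate analysis for asynchronous stochastic optimization*, SIAM J. Optim. **27** (2017), 2202–2229.

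[17] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[18] S. Reich, M. T. Truong and T. N. H. Mai, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett. **14** (2020), 2335–2353.

[19] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J. **9** (1979), 163–177.

[20] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. Appl. Probab. **28** (1996), 784–801.

[21] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc. **66** (2002), 240–256.

[22] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl. **20** (2004), 1261–1266.

[23] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.

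[24] Y. Zhang, Y. Guan and R. Yang, *Two strong convergence theorems for iterative methods for solving the split feasibility problem with multiple output-sets in Hilbert spaces*, Appl. Anal. Optim. **8** (2024), 297–319.
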